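# SIMULATING THE DATA BEYOND THE BOUNDARY IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Ruppert transform and reflect a sample so that an ordinary kernel estimator is no longer harmed by the boundary of the support. We ask whether a sample can be altered so that no statistical procedure sees a boundary at all.

Let $f$ be a density on a known bounded Lipschitz domain in $R^d$, lying in a known Hölder ball of order $\beta$ and having a known positive lower bound. Call the boundary *removable* if $n$ observations from $f$ can be converted, with uniformly vanishing total variation error, into a random sample of size $n$ from a periodic density that is proportional to $f$ on the domain. The new density must also lie in a fixed Hölder ball of order $\beta$ and have a fixed positive lower bound.

We prove that the boundary is removable if and only if $\beta\le 1$ or $\beta>(d-1)/2$. The conversion uses a Bernoulli factory and changes an arbitrarily small fixed fraction of the data. In the remaining range, the number of points that can be produced is $n^{(2\beta+1)/d}$, up to a logarithmic factor. A full sample can still be produced there if $f$ may be perturbed by $O\{(\log n/n)^{\beta/d}\}$ next to the boundary. Transformation is not a substitute: on $[0,1]$ with $\beta>1$, reflection after any transformation chosen from an independent pilot sample of size $n$ leaves a worst-case error, given the pilot, that does not vanish.

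*Key words and phrases:* Bernoulli factory, boundary effects, Le Cam deficiency, Poisson thinning, pseudodata, reflection, Whitney extension.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, and give each $X_i$ a random sign. The signed values are a genuine random sample from $f(|x|)/2$, on the circle obtained by joining $-1$ to $1$. If $f$ is Lipschitz then so is this density, and the circle has no boundary. Estimators and confidence bands for Lipschitz densities on a circle therefore apply to $f$ with no further analysis.

For smoother $f$ the device loses smoothness, since $f(|x|)$ has a corner unless $f'(0)=0$. Marron and Ruppert (1994) repair this by first applying an estimated transformation that makes the density nearly flat at both ends. They show that the kernel estimator then has its interior rate $n^{-2/5}$ at the boundary. Their method, like later proposals for generating pseudodata, is justified by an analysis of one estimator. It gives up what made plain reflection universal, namely that the altered data *are* a random sample from a density as smooth as $f$. This article determines when that property can be recovered.

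The obstacle is that smooth extension requires subtraction. A standard way to extend $f$ to $-x$ with matching slope is $3f(x)-2f(2x)$. An estimator can give an observation a negative weight, but a sample cannot contain it a negative number of times. We carry out the subtraction by thinning. Too many points are placed outside the boundary, and each is retained with a probability proportional to the extended density. This probability is unknown and is never estimated. A coin with exactly that probability is manufactured from a few observations just inside the boundary, which are then discarded.

The following rough calculation explains the role of the dimension $d$. Subtraction needs data, so it can be done only at spatial scales above $n^{-1/d}$. This leaves an error of size $n^{-\beta/d}$ in a layer of width $n^{-1/d}$, which is invisible to $n$ observations when $n\cdot n^{-(2\beta+1)/d}\to0$, that is, when $\beta>(d-1)/2$. If $\beta\le1$, no subtraction is needed. We prove that in all other cases every algorithm fails.

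Section 2 states the criterion and treats transformations. Section 3 builds a smooth extension, and Section 4 gives an algorithm for sampling from it. The lower bound is in Section 5, and earlier work is discussed in Section 6. The Appendix contains the proofs.

**2. Continuations and transformations.** Let $\Omega\subset R^d$ be the closure of a bounded Lipschitz domain, for example an interval, cube, simplex or ball, scaled to have volume 1. Let $\mathbb T$ be a cube containing $\Omega$ in its interior, with opposite faces identified. For $\beta>0$ and a function $F$ on $R^d$, put

$$\|F\|_\beta=\max_{|\gamma|\le\lceil\beta\rceil-1}\sup|\partial^\gamma F|+\max_{|\gamma|=\lceil\beta\rceil-1}\ \sup_{x\ne y}\frac{|\partial^\gamma F(x)-\partial^\gamma F(y)|}{|x-y|^{\beta-|\gamma|}} .$$

Functions on $\mathbb T$ are regarded as periodic. For $L>1$, let $\mathcal F_\beta(L)$ consist of the densities $f\ge1/L$ on $\Omega$ that are restrictions of some $F$ with $\|F\|_\beta\le L$. Let $\mathcal P_\beta(L')$ consist of the densities $q\ge1/L'$ on $\mathbb T$ with $\|q\|_\beta\le L'$. We call $q$ a *continuation* of $f$ if $q=\kappa f$ on $\Omega$ for some constant $\kappa$.

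An *algorithm* $A$ is a Markov kernel from $\Omega^n$ to $\mathbb T^m$. Write $Af^n$ for the law of its output $Y_1,\dots,Y_m$ when the input is a random sample from $f$. With TV denoting total variation distance, define

$$\Delta(n,m)=\inf_A\ \sup_{f\in\mathcal F_\beta(L)}\ \inf_q\ \mathrm{TV}(Af^n,q^m).\tag{2.1}$$

The inner infimum is over continuations $q\in\mathcal P_\beta(L')$ of $f$, and equals 1 if there are none. The boundary is *removable* if $\Delta(n,n)\to0$ for some fixed $L'$.

**Theorem 1.** *For every such $\Omega$, every $\beta>0$ and every $L>1$, the boundary is removable if and only if*

$$\beta\le1\qquad\text{or}\qquad\beta>\frac{d-1}{2}.$$

Thus the boundary is always removable when $d\le3$. For densities with two bounded derivatives, the case studied by Marron and Ruppert, it is removable exactly when $d\le4$. For $d\ge4$, removability is not monotone in the smoothness.

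One might hope that on $[0,1]$ a well chosen transformation already does the job. Take $\mathbb T$ to be the circle of length 2. For an increasing homeomorphism $g$ of $[0,1]$, let $P_{g,f}$ be the law of $\pm g(X_1)$ with a random sign, and put

$$\delta_n(g,f)=\inf_{q\in\mathcal P_\beta(L')}\mathrm{TV}(P_{g,f}^n,q^n).$$

**Theorem 2.** *Let $\Omega=[0,1]$, $\beta>1$, $L>1$ and $L'<\infty$. Let $\hat g_n$ be selected in any way from a separate pilot sample of size $n$ from $f$. Then*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_\beta(L)}\mathbf E\,\delta_n(\hat g_n,f)>0 .$$

This is consistent with Marron and Ruppert's results. The corner left by an estimated transformation is too small to change the rate of a kernel estimator, but it is large enough to be detected with nontrivial probability.

**3. A smooth continuation.** Fix an integer $r\ge1$, a number $\beta_0\in(0,r]$, $L>1$ and $\epsilon\in(0,1/2)$, and put $\kappa=1-\epsilon$. One construction will serve all $\beta\in[\beta_0,r]$. It involves a large constant $M\ge1$ and a small constant $s_0\le1$. A *scale* is one of the numbers $s_0,s_0/2,s_0/4,\dots$.

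Let $\rho(y)$ be the distance from $y$ to $\partial\Omega$. For each scale $s$, mollifying an indicator gives a function $0\le\chi_s\le1$ with

$$\chi_s=1\ \text{ if }\rho\le s/M,\qquad\chi_s=0\ \text{ if }\rho\ge2s/M,\qquad|\partial^\gamma\chi_s|\le C_\gamma(M/s)^{|\gamma|}.$$

Fix a smooth $\theta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1.

Let $\lambda$ be either a scale or 0, with $\chi_0=0$. Put $w_s=(\chi_s-\chi_{s/2})I_{\Omega^c}$ for scales $s>\lambda$, and $w_\lambda=\chi_\lambda$. These functions are smooth and nonnegative. A *patch* is a pair $j=(s,z)$, where $s\ge\lambda$ is a scale and $z\in sZ^d$, such that

$$\psi_j(y)=w_s(y)\,\theta\{(y-z)/s\}$$

is not identically 0. Take $s_0$ so small that $\{\rho\le2s_0\}$ lies in the interior of the cube. Put $\psi_*=(1-\chi_{s_0})I_{\mathbb T\setminus\Omega}$ and $u=\psi_*/\int\psi_*$. By telescoping,

$$(1-\chi_\lambda)I_\Omega+\sum_j\psi_j+\psi_*=1\quad\text{on }\mathbb T.\tag{3.1}$$

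We use two standard properties of a Lipschitz domain, which hold for all $s\le s_0$ if $s_0$ is small.

(i) The points of $\Omega$ within distance $s$ of a given boundary point include a ball of radius $2c_1s$, where $c_1=c_1(\Omega)\in(0,1/2]$.

(ii) For $t\le2s$, the part of $\{\rho\le t\}$ in a cube of side $2s$ has volume at most $C(\Omega)s^{d-1}t$.

For a patch $j=(s,z)$, apply (i) at a boundary point nearest to $z$, and let $B_j$ be the concentric ball of radius $c_1s$. The choice is to depend only on $(s,z)$. Let $\bar f_j$ be the average of $f$ on $B_j$. Let $\Pi_jf$ be the least-squares approximation to $f$ on $B_j$ by a polynomial of degree at most $r-1$, so that

$$\Pi_jf(y)=|B_j|^{-1}\int_{B_j}R_j(y,x)f(x)\,dx$$

for a known polynomial kernel $R_j$. There are constants $C_0\ge8$ and $C_1,C_2\ge1$, depending only on $\Omega$ and $r$, such that

$$|R_j(y,x)|\le C_0\ \text{ if }\psi_j(y)>0,\ x\in B_j;\qquad\sum_jI_{B_j}\le C_1;\qquad\int\psi_j\le\frac{C_2|B_j|}{M}.\tag{3.2}$$

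The last inequality is the reason for introducing $M$: each patch is much thinner than the ball that will supply it with data.

Define

$$G_\lambda f=(1-\chi_\lambda)fI_\Omega+\sum_j\psi_j\Pi_jf,\qquad q_\lambda=\kappa G_\lambda f+\Big(1-\kappa\int G_\lambda f\Big)u.\tag{3.3}$$

The function $q_0$ will be our continuation of $f$, and $q_\lambda$ is a version of it that uses no scale finer than $\lambda$. Writing

$$b_\lambda(x)=\sum_j\frac{I_{B_j}(x)}{|B_j|}\int\psi_j(y)R_j(y,x)\,dy,$$

we have

$$1-\kappa\int G_\lambda f=\int_\Omega(\epsilon+\kappa\chi_\lambda-\kappa b_\lambda)f.\tag{3.4}$$

**4. A proposal.** We need the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). *If $\varphi$ is real analytic on a closed interval $H\subset(0,1)$, with values in $(0,1)$, then there is a procedure that turns independent tosses of a coin with unknown probability $p\in H$ into one toss with probability exactly $\varphi(p)$. The number $W$ of tosses used has exponential tails, uniformly in $p\in H$.* Such a procedure is called a Bernoulli factory.

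We use a single factory, for

$$\varphi(p)=C_0\Big(p-\frac12\Big),\qquad H=\Big[\frac12+\frac1{4C_0},\ \frac12+\frac3{4C_0}\Big].$$

Choose $\vartheta>0$ with $\mathbf E_pe^{\vartheta W}\le2$ for all $p\in H$. Since $C_0,C_1,C_2$ and $\vartheta$ do not depend on $M$ or $s_0$, we may impose the following.

**Condition 1.** *$M\ge\max\{4C_0,\ 64/(1-e^{-\vartheta})\}\,C_1C_2/\epsilon$, and $C_0\sqrt d\,L\,s_0^{\min(\beta_0,1)}\le1/(2L)$.*

Under Condition 1, for $\beta\in[\beta_0,r]$ and $f\in\mathcal F_\beta(L)$,

$$|b_\lambda|\le\frac\epsilon4,\qquad\text{and}\qquad\frac12\le\frac{\Pi_jf(y)}{\bar f_j}\le\frac32\ \text{ if }\psi_j(y)>0.\tag{4.1}$$

For large $n$, let $\lambda$ be the smallest scale with $\lambda^d\ge C_3\log n/n$, where $C_3$ is a large constant. Put $n_\pm=(1\pm\epsilon/16)n$.

**Algorithm C—for sampling from a Continuation of $f$**

(1) Draw $N$ from the Poisson distribution with mean $n_-$. Give each of $X_1,\dots,X_N$, independently, at most one label. For a point at $x$, the probability of each label is $n_+/n_-$ times the entry below.

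| Label | Entry |
|---|---|
| kept | $\kappa\{1-\chi_\lambda(x)\}$ |
| spare | $\epsilon/2+\kappa\chi_\lambda(x)-\kappa b_\lambda(x)$ |
| candidate for patch $j$ | $2\kappa I_{B_j}(x)\int\psi_j\,/\,\lvert B_j\rvert$ |
| fuel for patch $j$ | $\epsilon I_{B_j}(x)/(16C_1)$ |

(2) Replace each spare point by an independent draw from $u$. Add further draws from $u$, their number being Poisson with mean $n_+\epsilon/2$.

(3) Replace each candidate for patch $j$ by an independent draw $y$ from $\psi_j/\int\psi_j$, and accept $y$ if the factory returns heads. Whenever the factory asks for a toss, take an unused fuel point $X$ of patch $j$ and report heads with probability $\{1+R_j(y,X)/C_0\}/2$.

(4) Pool the kept points, the draws from $u$ and the accepted candidates. Draw $Y_1,\dots,Y_n$ from the pool without replacement.

If $N>n$, or some patch runs out of fuel, or the pool has fewer than $n$ points, return $Y_i=X_i$ instead.

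**Theorem 3.** *Assume Condition 1, and let $C_3$ be sufficiently large, depending only on $\Omega,r,L,\epsilon$. For each $\beta\in[\beta_0,r]$ there are constants $L'$ and $C$ such that the following hold for all large $n$ and all $f\in\mathcal F_\beta(L)$.*

*(a) Both $q_0$ and $q_\lambda$ belong to $\mathcal P_\beta(L')$. On $\Omega$, we have $q_0=\kappa f$ and $|q_\lambda-\kappa f|\le C\lambda^\beta I\{\rho\le2\lambda\}$.*

*(b) The law of $(Y_1,\dots,Y_n)$ is within $C/n$ of $q_\lambda^n$ in total variation. With probability at least $1-C/n$, at least $(1-2\epsilon)n$ of the $Y_i$ are original observations.*

*(c) For $m\le n$, the law of $(Y_1,\dots,Y_m)$ is within*

$$\frac Cn+C\Big\{m\Big(\frac{\log n}{n}\Big)^{(2\beta+1)/d}\Big\}^{1/2}$$

*of $q_0^m$ in total variation.*

*(d) If $r=1$, there is a Markov kernel, not depending on $f$, which applied to each $X_i$ separately yields a sample with law exactly $q_0^n$.*

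Parts (a) and (b) hold in every dimension, and they transfer guarantees from the torus to $\Omega$. Let $\hat q$ be any estimator designed for $\mathbb T$, and let $\hat f=\hat q(Y_1,\dots,Y_n)/\kappa$. For any $L^p$ norm, $1\le p\le\infty$, and any $t>0$,

$$\sup_{f\in\mathcal F_\beta(L)}Pr\big\{\kappa\|\hat f-f\|_{L^p(\Omega)}>t+C\lambda^\beta\big\}\le\sup_{q\in\mathcal P_\beta(L')}Pr_q\big\{\|\hat q-q\|_{L^p(\mathbb T)}>t\big\}+\frac Cn .$$

Here $\lambda^\beta$ is negligible compared with $n^{-\beta/(2\beta+d)}$. The algorithm does not use $\beta$, so adaptivity over $[\beta_0,r]$ transfers as well.

When $\beta>(d-1)/2$, part (c) also transfers limit distributions and coverage probabilities. For example, take $d=1$ and $\beta=2$, and apply an ordinary kernel estimator to the $Y_i$. Outside an event of probability $O(1/n)$, on a suitable probability space, it coincides with the same estimator computed from a random sample from $q_0$. For that density, 0 and 1 are interior points.

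**5. The limit in higher dimensions.** The next theorem shows that the power of $n$ in Theorem 3(c) cannot be improved when $\beta>1$ and $d\ge2\beta+1$. It covers all algorithms, and the continuation may depend on $n$ and nonlinearly on $f$.

**Theorem 4.** *Let $\beta>1$, $L>1$, $L'<\infty$ and $m=m_n\le n$.*

*(a) If $m/n^{(2\beta+1)/d}\to\infty$, then $\Delta(n,m)\to1$.*

*(b) If $\liminf m/n^{(2\beta+1)/d}>0$, then $\liminf\Delta(n,m)>0$.*

*Both statements remain true if $q\in\mathcal P_\beta(L')$ in (2.1) is required only to satisfy $\sup_\Omega|q-\kappa f|\le t_n$ for some constant $\kappa$, where $t_n=o(n^{-\beta/d})$ is a given sequence.*

Theorem 1 follows from Theorems 3(c), 3(d) and 4(b) with $m=n$. In the range $1<\beta\le(d-1)/2$ we learn more. One can produce $m$ points if $m=o\{(n/\log n)^{(2\beta+1)/d}\}$, and only if $m=o(n^{(2\beta+1)/d})$. If $n$ points are wanted, the perturbation $\lambda^\beta$ in Theorem 3(a) is the smallest possible, up to a logarithmic factor.

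The proof rests on an asymmetry in sparse data. Place many tiny nonnegative bumps along the boundary, each sloping down toward the outside and each present with probability $1/2$. An observation near a bump is evidence that it is present. No sample gives comparable evidence that it is absent, because its neighborhood is usually empty in any case. A smooth continuation must follow the slope and dip just outside each bump that is present. A point in that location *is* evidence of absence, and no algorithm can create such evidence.

**6. Related work and concluding remarks.** Reflection is studied by Schuster (1985) and Cline and Hart (1991). After Marron and Ruppert (1994), the closest work is that of Cowling and Hall (1996), who build pseudodata beyond the endpoint from linear combinations of order statistics. Zhang, Karunamuni and Jones (1999) and Karunamuni and Alberts (2005) combine transformation with generalized reflection. Mynbaev and Martins-Filho (2019) estimate a Hestenes extension of $f$ using signed weights. Bertin, Klutchnikoff and Ouimet (2023) obtain optimal pointwise rates on complicated domains by local polynomials. These papers control the error of specified estimators. Theorem 3 controls the joint law of the altered data, and hence every statistic computed from them. We know of no earlier result of this kind beyond plain reflection, or of the threshold in Theorem 1.

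Several tools are borrowed. The gluing in (3.3) is Whitney's (1934), with polynomials fitted on interior sets as in Jones (1981). Bernoulli factories go back to Keane and O'Brien (1994). The quantity (2.1) is a form of Le Cam's (1964) deficiency. Lou, Bresler and Pananjady (2024) also obtain reductions between models from signed kernels. They truncate the negative part, whereas here it must be reproduced. Separating two experiments by a Bayes problem posed at the scale of the sample spacing is the strategy of Brown and Zhang (1998). The usual smoothness condition for asymptotic equivalence in dimension $d$ is $\beta>d/2$; see Nussbaum (1996) for densities with $d=1$ and Reiß (2008) for regression. In Theorem 1, the dimension of the boundary takes the place of $d$.

The results have limitations. Our constant $L'$ grows as $\epsilon\downarrow0$, so exact minimax constants do not transfer, and we make no claim that Algorithm C is competitive at moderate $n$. Densities with poles have no smooth continuation and are not covered. Densities with zeros can be handled by first replacing each observation, with a small fixed probability, by a uniform point. The output density on $\Omega$ is then built from a known affine function of $f$. We do not know whether the logarithmic gap in Section 5 can be closed.

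## APPENDIX—Proofs of (3.2), (4.1), and Theorems 2–4

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $f$.

**Proof of Theorem 2.** Let $h=n^{-1/(2\beta+1)}$. Take a smooth $\zeta$ supported in $[-1,1]$, with $\zeta(t)=t$ on $[0,1/2]$ and $\int_0^1\zeta=0$. Put $f_0=1$ and $f_1(x)=1+ah^\beta\zeta(x/h)$, with CDFs $F_0$ and $F_1$. Since $n\int(f_1-f_0)^2\le Ca^2$, we can fix $a>0$ so that $\mathrm{TV}(f_0^n,f_1^n)\le1/2$ and both densities lie in $\mathcal F_\beta(L)$.

It suffices to find $\tau\in(0,1/2)$ such that $\delta_n(g,f_0)+\delta_n(g,f_1)\ge\tau$ for every $g$. Indeed, integrating against $\min(f_0^n,f_1^n)$ then gives $\mathbf E_0\delta_n(\hat g_n,f_0)+\mathbf E_1\delta_n(\hat g_n,f_1)\ge\tau/2$.

Suppose that for some $g$ there are $p_0,p_1\in\mathcal P_\beta(L')$ with $\mathrm{TV}(P_{g,f_i}^n,p_i^n)<\tau$. The Hellinger distance $H_i$ between $P_{g,f_i}$ and $p_i$ satisfies $1-\tau\le(1-H_i^2/2)^n$, so $H_i^2\le4\tau/n$. Let $Q_i(y)=\int_{-y}^yp_i$. Comparing the masses of $[-g(x),g(x)]$ gives

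$$\big|F_i(x)^{1/2}-Q_i(g(x))^{1/2}\big|\le2(\tau/n)^{1/2}.$$

Since $h/n=h^{2\beta+2}$ and $1/n\le h$,

$$|F_i(x)-Q_i(g(x))|\le C\tau^{1/2}h^{\beta+1},\qquad0\le x\le h.\tag{A.1}$$

Each $Q_i$ is odd, with $Q_i'\ge2/L'$ and $\|Q_i'\|_\beta\le2L'$. Hence $S=Q_1\circ Q_0^{-1}$ is odd and $\|S'\|_\beta\le C$. As $F_0(x)=x$, (A.1) yields $|S-F_1|\le C\tau^{1/2}h^{\beta+1}$ on $[0,h]$.

The function $S$ is within $Cx^{\beta+1}$ of its Taylor polynomial at 0 of degree $\lceil\beta\rceil$, which has no quadratic term. On $[0,h/2]$ we have $F_1(x)=x+ah^{\beta-1}x^2/2$. For $\delta\le1/2$, a polynomial of bounded degree with quadratic coefficient $ah^{\beta-1}/2$ has supremum norm at least $c\delta^2h^{\beta+1}$ on $[0,\delta h]$. Therefore

$$c\delta^2\le C\delta^{\beta+1}+C\tau^{1/2},$$

with constants free of $g$, $\delta$ and $\tau$. Because $\beta>1$, this is false if first $\delta$ and then $\tau$ is taken small. ∎

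**Proof of (3.2) and (4.1).** For a patch $j=(s,z)$ we have $\rho(z)\le(\sqrt d+2)s$. So $B_j$ and the support of $\psi_j$ lie within $(\sqrt d+3)s$ of $z$. Translation and dilation carry $R_j$ to the corresponding kernel of the unit ball, evaluated on a fixed bounded set. This gives the first bound in (3.2).

On $B_j$ we have $c_1s\le\rho\le s$. A given point therefore belongs to balls of boundedly many scales, and to boundedly many balls of each scale. This is the second bound. The third is property (ii) with $t=2s/M$.

By (3.2) and Condition 1, $|b_\lambda|\le C_0C_1C_2/M\le\epsilon/4$. Since $\Pi_j$ preserves constants, $\psi_j(y)>0$ implies

$$|\Pi_jf(y)-\bar f_j|\le C_0\sup_{B_j}|f-\bar f_j|\le C_0\sqrt d\,L\,s_0^{\min(\beta_0,1)}\le\frac1{2L}\le\frac{\bar f_j}2 .\qquad∎$$

**Proof of Theorem 3.** *Part (a).* In this part $\lambda$ is any scale or 0. Let $F$ extend $f$ with $\|F\|_\beta\le L$. By (3.1),

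$$G_\lambda f=(1-\psi_*)F+\sum_jE_j,\qquad E_j=\psi_j(\Pi_jf-F).\tag{A.2}$$

Fix $j=(s,z)$, and let $T$ be the Taylor polynomial of $F$ at $z$ of degree $\lceil\beta\rceil-1\le r-1$. Then $\Pi_jT=T$, so

$$\Pi_jf-F=\Pi_j(F-T)-(F-T).$$

Change to the variable $(y-z)/s$. In this variable $s^{-\beta}(F-T)$ has bounded Hölder norm of order $\beta$ on the ball of radius $\sqrt d+3$. Consequently the polynomial $s^{-\beta}\Pi_j(F-T)$ has bounded coefficients. Also, $\psi_j$ is supported in $[-1,1]^d$ and has bounded derivatives of each order. Changing back, we obtain

$$\sup|E_j|\le Cs^\beta,\qquad\|E_j\|_\beta\le C.\tag{A.3}$$

For $s>\lambda$, the function $w_s$ is supported in $\{s/(2M)\le\rho\le2s/M\}$. Each point is therefore in the support of boundedly many $E_j$. A Hölder quotient involves only two points, so every finite sum of the $E_j$ has norm $\|\cdot\|_\beta$ at most $C$. When $\lambda=0$ the series converges uniformly by (A.3), and the bound passes to the limit by the Arzelà–Ascoli theorem. Hence $\|G_\lambda f\|_\beta\le C$, uniformly in $\lambda$.

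By (3.4) and (4.1), the coefficient of $u$ in (3.3) lies in $[3\epsilon/4,2]$. Thus $\|q_\lambda\|_\beta\le C$. By (3.1) and (4.1), each value of $q_\lambda$ is a convex combination of numbers no smaller than $\min\{\kappa/(2L),\,3\epsilon/(4|\mathbb T|)\}$. Since $\int q_\lambda=1$, we have $q_\lambda\in\mathcal P_\beta(L')$ for a suitable $L'$.

Finally, $\psi_*$ vanishes on $\Omega$, and so does $\psi_j$ unless its scale is $\lambda$. The remaining assertions follow from (A.2) and (A.3).

*Part (b).* The entries in Step (1) are nonnegative. By (3.2), (4.1) and Condition 1, their sum is at most

$$\kappa+\frac\epsilon2+\frac\epsilon4+\frac{2C_1C_2}M+\frac\epsilon{16}\le1-\frac\epsilon8\le\frac{n_-}{n_+}.$$

So Step (1) is well defined.

Consider an ideal run in which the sequence $X_1,X_2,\dots$ is infinite. Then $X_1,\dots,X_N$ form a Poisson process with intensity $n_-f$, and the labelled classes are independent Poisson processes. The fuel for patch $j$ consists of $S_j$ independent draws from $f$ conditioned on $B_j$, where $S_j$ is Poisson with mean

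$$\Phi_j=\frac{n_+\epsilon\bar f_j|B_j|}{16C_1}\ge cn\lambda^d .$$

In the ideal run, extend these draws to an infinite independent sequence, independent of $S_j$, and let the factory use all of it.

The relocated candidates of patch $j$ form a Poisson process with intensity $2\kappa n_+\bar f_j\psi_j$. For a candidate at $y$, the tosses supplied to the factory are independent with probability

$$p=\frac12+\frac{\Pi_jf(y)}{2C_0\bar f_j},$$

which lies in $H$ by (4.1). The candidate is therefore accepted with probability exactly $\Pi_jf(y)/(2\bar f_j)$. Successive runs of the factory use successive blocks of fuel, separated by stopping times, so the runs are independent given the locations. The accepted points thus form a Poisson process with intensity $\kappa n_+\psi_j\Pi_jf$, independently for different $j$.

The kept points have intensity $\kappa n_+(1-\chi_\lambda)f$ on $\Omega$. By (3.4), the points of Step (2) have intensity $n_+(1-\kappa\int G_\lambda f)u$. The ideal pool is therefore a Poisson process with intensity $n_+q_\lambda$. Given that it has at least $n$ points, the ideal output has law exactly $q_\lambda^n$.

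The actual and ideal runs agree unless one of the three failures occurs. The event $N>n$ and the event that the pool is too small both have probability at most $e^{-cn}$.

It remains to bound the chance of running out of fuel. Let $W_j$ be the amount that patch $j$ uses in the ideal run; it is independent of $S_j$. The number of candidates is Poisson with mean

$$\mu_j=2\kappa n_+\bar f_j\int\psi_j\le\frac{32C_1C_2}{\epsilon M}\,\Phi_j\le\frac{1-e^{-\vartheta}}2\,\Phi_j .$$

Since $\mathbf E_pe^{\vartheta W}\le2$, we have $\mathbf Ee^{\vartheta W_j}\le e^{\mu_j}$. Hence

$$Pr\{W_j>S_j\}\le\mathbf Ee^{\vartheta(W_j-S_j)}\le\exp\{\mu_j-(1-e^{-\vartheta})\Phi_j\}\le\exp(-cn\lambda^d).$$

This is at most $n^{-2}$ if $C_3$ is large. There are $O(\lambda^{-d})=O(n)$ patches, so the first assertion of (b) follows.

The number of points in the ideal pool that are not kept observations is Poisson with mean $n_+\{\epsilon+O(\lambda)\}$. It exceeds $2\epsilon n$ with probability at most $e^{-cn}$, which gives the second assertion.

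*Part (c).* The expansions (A.2) of $G_\lambda f$ and $G_0f$ have the same terms at all scales $s>\lambda$. By (A.3) and bounded overlap,

$$|G_\lambda f-G_0f|\le C\lambda^\beta I\{\rho\le2\lambda\}.$$

This layer has volume $O(\lambda)$, so the coefficients of $u$ in $q_\lambda$ and $q_0$ differ by $O(\lambda^{\beta+1})$. It follows that

$$\int\frac{(q_\lambda-q_0)^2}{q_0}\le C\lambda^{2\beta+1}.$$

The left side bounds the Kullback–Leibler divergence. Pinsker's inequality gives $\mathrm{TV}(q_\lambda^m,q_0^m)\le C(m\lambda^{2\beta+1})^{1/2}$, and (c) follows from (b).

*Part (d).* When $r=1$ we have $R_j=1$. Take $\lambda=0$. Leave a point $x$ where it is with probability $\kappa$. Replace it by a draw from $\psi_j/\int\psi_j$ with probability $\kappa I_{B_j}(x)\int\psi_j/|B_j|$, and by a draw from $u$ with probability $\epsilon-\kappa b_0(x)$. These probabilities are nonnegative and sum to 1. By (3.3) and (3.4), the resulting density is $q_0$. ∎

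**Proof of Theorem 4.** We prove the version with tolerance $t_n$. The hypotheses force $d\ge2\beta+1>3$. Small constants $a$, $\delta\le1/6$ and $\xi$ will be fixed in that order, and $n$ is then taken large. Put $s=(\xi/n)^{1/d}$.

*The densities.* In a local chart, $\Omega$ is the region above the graph of a Lipschitz function $\Gamma$. Fix a closed ball in the interior of the domain of $\Gamma$. By Rademacher's theorem, for small $s$ at least half of the points $z'$ of this ball, by measure, satisfy

$$|\Gamma(x')-\Gamma(z')-\nabla\Gamma(z')\cdot(x'-z')|\le\delta s\quad\text{whenever }|x'-z'|\le s.$$

A maximal $3s$-separated set of such points has at least $cs^{1-d}$ elements. We obtain $J=\lfloor cs^{1-d}\rfloor$ boundary points $z_j$, at least $3s$ apart, and unit vectors $\nu_j$, such that

$$l_j(x)=\nu_j\cdot(x-z_j)+\delta s\ge0\quad\text{for }x\in\Omega,\ |x-z_j|\le s.$$

Let $\zeta\ge0$ be smooth, equal to 1 on $\{|x|\le1/2\}$ and to 0 on $\{|x|\ge1\}$. Let $v$ be a smooth density supported in the interior of $\Omega$. For $\omega\in\{0,1\}^J$ put

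$$\phi_j(x)=as^{\beta-1}l_j(x)\,\zeta\Big(\frac{x-z_j}s\Big),\qquad f_\omega=1+\sum_j\omega_j\Big(\phi_j-v\int_\Omega\phi_j\Big).$$

The $\phi_j$ have disjoint supports and are nonnegative on $\Omega$. They satisfy $\|\phi_j\|_\beta\le Ca$ and $\int_\Omega\phi_j\le Cs^{\beta+d}$, uniformly in $\delta$ and $\xi$. Fix $a$ so that, for large $n$, every $f_\omega$ lies in $\mathcal F_\beta(L)$ and is at least $1/2$.

Fix any algorithm $A$. For each $\omega$, fix any $q_\omega\in\mathcal P_\beta(L')$ with $|q_\omega-\kappa_\omega f_\omega|\le t_n$ on $\Omega$; if there is none, then $\Delta(n,m)=1$. Let $\omega$ be uniformly distributed, and put $\sigma_j=2\omega_j-1$. Let $P$ and $Q$ be the joint laws of $(\omega,Y)$ when, given $\omega$, the vector $Y$ has law $Af_\omega^n$ and $q_\omega^m$ respectively. Since

$$\mathrm{TV}(P,Q)\le\max_\omega\mathrm{TV}(Af_\omega^n,q_\omega^m),$$

it suffices to bound $\mathrm{TV}(P,Q)$ from below. All the estimates that follow are uniform in $A$ and the $q_\omega$.

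*What an algorithm can reveal.* Because $\phi_j\ge0$ on $\Omega$, changing $\omega_j$ from 0 to 1 multiplies $f_\omega(x)$ by at least $1-Cs^{\beta+d}$, at every $x\in\Omega$. It therefore multiplies the likelihood of *every* sample by at least $1-\tau$, where

$$\tau=Cns^{\beta+d}=C\xi s^\beta$$

and $C$ is free of $\xi$. Given the input, the output and the other coordinates of $\omega$, the probability that $\omega_j=1$ is thus at least $(1-\tau)/2$. By averaging, the same bound holds given only $Y$ and $\omega_1,\dots,\omega_{j-1}$. Revealing the coordinates one at a time, we can construct signs $\sigma_j'$ such that, under $P$,

$$\sigma_j\ge\sigma_j',\qquad\sigma_1',\dots,\sigma_J'\ \text{ are i.i.d. with mean }-\tau\text{ and independent of }Y.\tag{A.4}$$

*What a continuation reveals.* Let $U_j$ be the ball of radius $3\delta s$ about $z_j$. On $\Omega\cap U_j$, the density $f_\omega$ equals the affine function $1+\omega_jas^{\beta-1}l_j$. On $U_j$, the function $q_\omega$ is within $C(\delta s)^\beta$ of its Taylor polynomial at $z_j$. By property (i), $\Omega\cap U_j$ contains a ball of radius $c\delta s$. For polynomials of bounded degree, the supremum norms on this ball and on $U_j$ are comparable. Hence

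$$\big|q_\omega-\kappa_\omega(1+\omega_jas^{\beta-1}l_j)\big|\le C\{(\delta s)^\beta+t_n\}\quad\text{on }U_j,$$

with $C$ free of $\delta$ and $\xi$. Integrating $q_\omega$ over $\Omega$ shows that $\kappa_\omega\ge1/(2L')$ for large $n$.

Let $D_j\subset U_j$ be the ball of radius $\delta s$ centered at $z_j-2\delta s\nu_j$. The average of $l_j$ on $D_j$ is $-\delta s$. With $\eta=a\delta s^\beta/2$, we obtain

$$\int_{D_j}q_\omega=\kappa_\omega|D_1|\,(1-\eta-\eta\sigma_j+e_j),\qquad|e_j|\le C\{(\delta s)^\beta+t_n\}.\tag{A.5}$$

Since $\beta>1$, we can fix $\delta$ so that $C(\delta s)^\beta\le\eta/8$. Then fix $\xi$ so that $\tau\le\eta/4$. As $t_n=o(s^\beta)$, we have $|e_j|\le\eta/4$ for large $n$.

Let $D=\bigcup D_j$, and let $\pi_j$ be the conditional probability of $D_j$ given $D$ under $q_\omega$. Put $\bar\sigma=J^{-1}\sum\sigma_j$. By (A.5), $\pi_j\le2/J$ and

$$\sum_j\sigma_j\pi_j=\bar\sigma-\eta V,\qquad|V-1|\le\tfrac14+C(|\bar\sigma|+\eta).\tag{A.6}$$

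Since $J\to\infty$, the variable $V=V(\omega)$ is bounded, $Pr\{V\ge2/3\}\to1$, and eventually $\mathbf EV\ge2/3$.

*The test statistic.* Let $k=\lfloor\min\{J,\ mJ|D_1|/(2L')\}\rfloor$ and $x=\eta\sqrt k$. We have $J\asymp ns$ and $J|D_1|\asymp s$. Under either hypothesis $ms\to\infty$, so

$$k\asymp ms,\qquad x^2\asymp ms^{2\beta+1}\asymp m/n^{(2\beta+1)/d}.$$

In case (a), $x\to\infty$. In case (b), decrease $k$ if necessary so that $x$ stays between two positive constants. In both cases $k\to\infty$.

Among the first $k$ of the $Y_i$ that fall in $D$, let $N_j$ be the number in $D_j$. If fewer than $k$ fall in $D$, put $N_1=k$ and the other $N_j=0$. Define

$$T=\sum_jN_j\sigma_j .$$

Under $Q$, given $\omega$, the number of points in $D$ is binomial with mean at least $2k$, so it is at least $k$ with probability tending to 1. Hence the law of $(\omega,N_1,\dots,N_J)$ under $Q$ is within $o(1)$, in total variation, of the law $Q'$ under which the counts given $\omega$ are multinomial $(k;\pi_1,\dots,\pi_J)$. Under $Q'$, by (A.6) and $k\le J$,

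$$T=-k\eta V+Z,\qquad\mathbf EZ=0,\qquad\mathbf EZ^2\le k+\frac{k^2}J\le2k,\qquad\mathbf E\sum_jN_j^2\le3k.\tag{A.7}$$

Under $P$, by (A.4), $T\ge T'=\sum N_j\sigma_j'$. Given $Y$, the variable $T'$ has mean $-k\tau\ge-k\eta/4$ and variance at most $\sum N_j^2$.

*Case (a).* Let $\mathcal E=\{T\le-k\eta/2,\ \sum N_j^2\le kx\}$. By (A.7) and the inequalities of Chebyshev and Markov,

$$Q'(\mathcal E^c)\le o(1)+\frac{72}{x^2}+\frac3x\to0 .$$

Chebyshev's inequality for $T'$, applied given $Y$, yields

$$P(\mathcal E)\le\frac{kx}{(k\eta/4)^2}=\frac{16}x\to0 .$$

Thus $\mathrm{TV}(P,Q)\to1$.

*Case (b).* Let $\Psi(t)=\max\{-B,\min(t,B)\}$. This function is odd, nondecreasing and 1-Lipschitz, and $\Psi(t)\le t+t^2/B$. Enlarge the probability space to carry i.i.d. symmetric signs $\sigma_j''\ge\sigma_j'$, independent of $Y$. Then $T''=\sum N_j\sigma_j''$ is symmetric, $T''\ge T'$, and $\mathbf E(T''-T')=k\tau$. Therefore

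$$\mathbf E_P\Psi(T/\sqrt k)\ge\mathbf E\Psi(T''/\sqrt k)-\tau\sqrt k\ge-\frac x4 .$$

On the other hand, $x$ is bounded above and below, so (A.7) gives

$$\mathbf E_{Q'}\Psi(T/\sqrt k)\le-\frac{2x}3+\frac CB\le-\frac x2$$

for a sufficiently large constant $B$. Since $|\Psi|\le B$, we conclude that $\mathrm{TV}(P,Q)\ge x/(8B)-o(1)$, which is bounded away from 0. ∎
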